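# Multivariate Conformal Prediction with Partially Observed Outcomes: Sharp Thresholds under Independent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous prediction intervals for $d$ outputs when each output of each calibration point is observed independently with a known probability $p$. For large $d$, no calibration point is likely to be complete. We show that a conformal quantile with weights of alternating sign nevertheless guarantees finite-sample joint coverage of all $d$ outputs, for exchangeable data and every $p$. We then determine how tight such a guarantee can be, uniformly over $d$, for $n$ i.i.d. points with atomless residuals. We consider all randomized rectangular methods that satisfy a mild boundedness condition and whose coverage fluctuates little across calibration samples. For large $n$, exact marginal coverage is attainable in this class if and only if $p\ge 1/2$. Over-coverage of order $1/n$, as in ordinary conformal prediction, is attainable if and only if $p\ge 2/5$. For $p<1/2$, the optimal over-coverage is $n^{-p/(2-4p)}$ up to logarithmic factors. These thresholds follow from bounds, matching up to logarithms, on the whole trade-off between over-coverage and fluctuation.

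## 1 Introduction

### 1.1 Motivation and Preview of Contributions

Simultaneous prediction intervals are calibrated by asking how often at least one output of a labeled example falls outside its interval. In many data sets this event cannot be seen. A patient receives only some laboratory tests, or an annotator checks a random subset of the labels. The prediction for a new case must still cover every output.

With complete data, conformal prediction gives coverage between $1-\alpha$ and $1-\alpha+1/(n+1)$ in the absence of ties, and randomization makes it exactly $1-\alpha$ (Vovk et al., 2005). This guarantee does not involve $d$ or the dependence among the outputs. Fan and Sesia (2025) build on it to obtain rectangular prediction sets from small calibration samples, and they list partly observed outcomes as a direction for future work.

We ask how much of this guarantee survives when the calibration table has holes. The difficulty is that the miscoverage event involves all $d$ outputs, whereas a row is complete with probability only $p^d$. Under independent missingness at a known rate, we obtain three results.

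First, we give a method that is valid for all $n$, $d$ and $p$ under exchangeability (Theorem 3). It weights the observed residuals of each row by $1,-\rho,\rho^2,\dots$, from largest to smallest, and computes a quantile. It needs one sort and no sample splitting. For $p>1/2$ and i.i.d. atomless residuals, its coverage given the calibration data is on average within $O(n^{-1/2})$ of the target, uniformly in $d$ (Theorem 4).

Second, for i.i.d. atomless residuals, we characterize what any rectangular method can achieve. Let $\Delta$ bound the marginal over-coverage, and let $s$, assumed small, bound the root mean square error of the coverage given the calibration data. We exclude methods that abandon some outputs by giving them arbitrarily wide intervals. Up to logarithmic factors, the pair $(\Delta,s)$ is then attainable in every dimension if and only if
$$
\sqrt n\; s\;\Delta^{\max\{0,\,1/p-2\}}\gtrsim 1
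$$
(Theorems 6 and 7). This is our main result. It yields the threshold $p=1/2$ for exact coverage and the threshold $p=2/5$ for over-coverage $O(1/n)$, including both critical cases (Corollary 8).

Third, we show that the rectangular shape matters. No distribution-free method can calibrate the radius of a Euclidean ball with small $s$ unless $n$ is at least of order $p^{-d}$ (Proposition 9).

### 1.2 Related Works

Rectangular conformal sets for complete data are developed by Sampson and Chan (2024) and Fan and Sesia (2025). The work closest to our setting is that of Braun et al. (2025), who calibrate ellipsoids with missing outputs. Their guarantee allows more general missingness than ours, but it concerns the observed part of the test outcome, and they point out that it need not hold for the full vector. Cauchois et al. (2022) also use a relaxed notion of coverage for weakly labeled data, and Paul et al. (2025) treat coarsened data with semiparametric tools.

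Our alternating weights are those of Good and Toulmin (1956), with rows in the role of species. They also appear in *lossy population recovery*, where one estimates the probability of a binary string from samples with erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) showed that the optimal error in that problem is $n^{-\frac12\min\{1,\,p/(1-p)\}}$ up to logarithms; see also De et al. (2017). That result covers estimation of the coverage of one fixed rectangle, and it gives the exponent at the point $\Delta=s$ of our trade-off. We borrow its complex-analytic approach, including the type of generating function used for the lower bound. Our contributions concern rectangles chosen from the data: finite-sample validity, exact coverage, and the rest of the trade-off.

Signed corrections have been used for conformal classification with noisy labels (Sesia et al., 2025). Conformal risk control (Angelopoulos et al., 2024) requires a monotone loss, which ours is not. Angelopoulos (2026) and Aldirawi et al. (2026) study general non-monotone losses. We instead use a convex ordering specific to our problem, which reduces the finite-sample correction to a single observation. Our exact method adapts the feedback idea of Gibbs and Candès (2021). Our lower bound uses a $\chi^2$ change of measure, as in the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

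### 1.3 Outline

Section 2 states the problem. Section 3 develops a simple valid method and then a randomized method with optimal over-coverage. Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs not given in the text are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and we set $0^0=1$. Throughout, $\alpha\in(0,1)$ and $p\in(0,1]$ are fixed, and
$$
q=1-p,\qquad \bar\alpha=\min\{\alpha,1-\alpha\},\qquad \beta=(1/p-2)_+ .
$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,p)$ and may change between occurrences.

### 2.2 Setup and Data Assumptions

Let $(X^i,Y^i)$, $i\in[n+1]$, be the calibration points and the test point, with $Y^i\in\mathbb R^d$. A pre-trained model supplies non-negative residuals $E^i_j=E_j(X^i,Y^i_j)$, each involving only the $j$th output. An example is $E_j(x,y_j)=|y_j-\hat f_j(x)|/\hat\sigma_j(x)$. We see $E^i_j$ only when the mask $M^i_j$ equals one.

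**Assumption 1.** The vectors $E^1,\dots,E^{n+1}$ are exchangeable. The masks $M^i_j$, for $i\in[n]$ and $j\in[d]$, are i.i.d. Bernoulli$(p)$ and independent of the residuals, with $p$ known.

Our statements about tightness need more.

**Assumption 2.** The vectors $E^1,\dots,E^{n+1}$ are i.i.d. from a law $P$ in $\mathcal P_d$, the set of laws on $[0,\infty)^d$ with atomless marginals.

A *rule* is a measurable, possibly randomized, map from the observed data to a vector $W\in[-\infty,\infty]^d$. It produces the prediction set
$$
\hat C(X^{n+1})=\{y: E_j(X^{n+1},y_j)\le W_j\text{ for all }j\in[d]\}.
$$
Our methods use a common threshold $W_1=\dots=W_d=\hat t$. Our lower bound allows any $W$.

Let $R^i=\max_jE^i_j$, and denote the number of observed exceedances in row $i$ by
$$
m_i(t)=\#\{j: M^i_j=1,\ E^i_j\ge t\}.
$$
Given the residuals, $m_i(t)\sim\mathrm{Bin}(N,p)$, where $N$ is the number of entries of $E^i$ that are at least $t$. Calibration requires the indicator of $N\ge1$, which is not observed.

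### 2.3 Measuring Tightness

Under Assumption 2, let
$$
V=\mathbb P\big[E^{n+1}_j>W_j\text{ for some }j\mid W\big]
$$
be the miscoverage of the calibrated set. Write $G(t)=\mathbb P[R^1>t]$, so that $V=G(\hat t)$ for a common threshold.

A rule is **$(\Delta,s)$-calibrated** in dimension $d$ if, under Assumptions 1 and 2,
$$
\alpha-\Delta\le\mathbb E V\le\alpha
\quad\text{and}\quad
\mathbb E(V-\alpha)^2\le s^2
\qquad\text{for all }P\in\mathcal P_d .
$$
The first condition places marginal coverage in $[1-\alpha,\,1-\alpha+\Delta]$. The second, for small $s$, excludes the rule that returns the empty set with probability $\alpha$ and $\mathbb R^d$ otherwise. Since $|\mathbb EV-\alpha|\le s$, we may assume $\Delta\le s$.

A rule could also avoid the problem by calibrating one output and reporting $\mathbb R$ for all the others. To exclude this, let $t_P=\inf\{t:G(t)\le\alpha/2\}$ be the oracle threshold at level $\alpha/2$. A rule is **informative** if there is a finite $K>0$ such that
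$$
\mathbb P\Big[\max_jW_j\le K\,t_P\Big]\ge\tfrac12\qquad\text{for all }P\in\mathcal P_d .
$$
The constant $K$ may depend on $n$ and $d$ in any way. By Chebyshev's inequality, a $(\Delta,s)$-calibrated rule with a common threshold and $s\le\bar\alpha/8$ is informative with $K=1$.

### 2.4 Three Valid but Wasteful Approaches

Keeping only the complete rows requires about $1/(\alpha p^d)$ calibration points before the intervals are bounded. A Bonferroni correction requires about $d/(\alpha p)$ points, and its miscoverage can stay near $\alpha/d$ however large $n$ is.

One can also calibrate the largest observed residual of each row at level $\alpha p$. This is valid, because masking the test row would reveal its largest residual with probability at least $p$. However, with many identical columns the miscoverage is only about $\alpha p$. This approach inflates the contribution of a row by $1/p$ even when the row has so many exceedances that one was almost certain to be seen. Our method uses the further exceedances to undo that inflation.

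## 3 Methodology

### 3.1 A Conformal Quantile with Alternating Weights

Let $\rho=\min\{1,q/p\}$ and define
$$
w(m)=\sum_{k=1}^{m}(-\rho)^{k-1}=\frac{1-(-\rho)^m}{1+\rho}\in[0,1],
\qquad
A(t)=\sum_{i=1}^n w(m_i(t)).
$$
For $p\ge1/2$, the binomial theorem gives
$$
\mathbb E\,w(\mathrm{Bin}(N,p))=p\,\mathbf 1\{N\ge1\}. \tag{1}
$$
In that case $A(t)/p$ is unbiased for the number of rows with $R^i\ge t$.

> **Algorithm 1: Alternating conformal quantile.**
>
> 1. In each row, give weight $(-\rho)^{k-1}$ to the $k$th largest observed residual.
> 2. Sort all observed residuals and accumulate their weights from the top to obtain $A$.
> 3. With $\Lambda=\alpha p(n+1)$, return $\hat t=\sup\{t\in\mathbb R:1+A(t)>\Lambda\}$, where $\sup\emptyset=-\infty$.

The cost is $O(nd\log(nd))$. For $p=1$, this is split conformal prediction with scores $R^i$. We have $\hat t<\infty$ whenever $n+1\ge1/(\alpha p)$. For $d=50$, $p=0.7$ and $\alpha=0.1$, this takes $14$ rows. Bonferroni needs about $700$ rows, and the complete-row approach about $5\times10^8$.

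Because $A$ is not monotone, the usual rank argument fails. It is replaced by the following monotonicity in distribution.

**Lemma 1.** For every convex nonincreasing $\varphi:\mathbb R\to\mathbb R$, the expectation $\mathbb E\,\varphi\big(w(\mathrm{Bin}(N,p))\big)$ is nonincreasing in $N\ge1$.

Now give the test row an independent mask of its own. Call row $k\in[n+1]$ *flagged* if
$$
1+\sum_{i\in[n+1]\setminus\{k\}}w(m_i(R^k))\le\Lambda .
$$

**Lemma 2.** Fix $n+1$ residual vectors, labeled so that $R^1\ge\dots\ge R^{n+1}$, and let only the masks be random. For every $J\in\{0,\dots,n+1\}$,
$$
p\sum_{k>J}\mathbb P[\text{row }k\text{ is flagged}]\le\mathbb E\big(\Lambda-\mathrm{Bin}(J,p)\big)_+ .
$$

*Proof.* The case $J=n+1$ is trivial. Let $\varphi(x)=(\Lambda-x)_+$ and
$$
S_k=\sum_{i<k}w(m_i(R^k)),\qquad D_k=w(m_k(R^k)).
$$
Since $w\ge0$, row $k$ can be flagged only if $S_k\le\Lambda-1$.

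Each of the first $k$ rows has at least one entry as large as $R^k$. Lowering the threshold to $R^{k+1}$ can only add exceedances. The rows have independent masks, so Lemma 1, applied to one row at a time, gives
$$
\mathbb E\varphi(S_{k+1})\le\mathbb E\varphi(S_k+D_k)\qquad(k\le n).
$$

Because $0\le D_k\le1$, we have $\varphi(S_k)-\varphi(S_k+D_k)\ge D_k\mathbf 1\{S_k\le\Lambda-1\}$. The variable $D_k$ is independent of $S_k$, and $\mathbb ED_k\ge p$ by Lemma 1 applied to $x\mapsto-x$. Hence
$$
p\,\mathbb P[S_k\le\Lambda-1]\le\mathbb E\varphi(S_k)-\mathbb E\varphi(S_k+D_k).
$$
The sum over $k>J$ telescopes and is at most $\mathbb E\varphi(S_{J+1})$. By Lemma 1, this can only increase if each of the first $J$ rows is given exactly one exceedance. In that case $S_{J+1}\sim\mathrm{Bin}(J,p)$. ∎

**Theorem 3.** Under Assumption 1, for all $n$, $d$ and $p$,
$$
\mathbb P\big[1+A(R^{n+1})\le\Lambda\big]\le\alpha .
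$$
Consequently, Algorithm 1 satisfies $\mathbb P[Y^{n+1}\in\hat C(X^{n+1})]\ge1-\alpha$.

*Proof.* Condition on the residuals and apply Lemma 2 with $J=0$. The expected number of flagged rows is at most $\Lambda/p=\alpha(n+1)$. By exchangeability, the test row is flagged with probability at most $\alpha$. If $R^{n+1}>\hat t$, then the test row is flagged. ∎

Lemma 2 also controls coverage given the calibration data.

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $v\in[0,1]$,
$$
\mathbb E(V-v)_+\le\mathbb E\left(\alpha-\frac{\mathrm{Bin}(n+1,pv)}{p(n+1)}\right)_+ . \tag{2}
$$
If $p>1/2$, then also
$$
\mathbb E|V-\alpha|\le\frac{2}{np}+\frac{4}{2p-1}\sqrt{\frac{\alpha}{(1-\alpha)n}} . \tag{3}
$$

Neither bound involves $d$.

### 3.2 Other Missingness Mechanisms and Standardization

Theorem 3 extends by three short reductions.

**Known unequal probabilities.** Order the cells in any way. Suppose that, given all the data and the earlier masks, a cell is observed with probability $\pi\ge p$, and that $\pi$ is known whenever the cell is observed. Retain an observed cell with probability $p/\pi$. Each cell is then retained with conditional probability $p$, so the retained cells satisfy Assumption 1. Here $\pi$ may depend on features and on outcomes.

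**Unknown column rates.** Suppose the masks are independent of each other and of the data, with an unknown rate in each column. Let $n_j$ be the number of observed cells in column $j$, and choose $p$ from these counts. Draw independent $B_j\sim\mathrm{Bin}(n,p)$. If some $B_j>n_j$, return $\mathbb R^d$. Otherwise keep $B_j$ randomly chosen observed cells in each column and run Algorithm 1.

To see that this is valid, condition on the counts. Represent the observed cells of column $j$ as the first $n_j$ elements of a uniform permutation. The first $B_j$ elements form an i.i.d. Bernoulli$(p)$ mask, and the returned set contains the one Algorithm 1 would compute from that mask. If the choice $p=\min_jn_j/n-\sqrt{\log(dn)/(2n)}$ is positive, Hoeffding's inequality bounds the probability of the fallback by $1/n$.

**Transductive standardization.** Following Fan and Sesia (2025), one can learn the scale of each output from the calibration table. Suppose the observation rate is $p_0$, and choose $a$ and $p$ with $(1-a)(1-p)=1-p_0$. Randomize to write $M=\max\{M',M''\}$, with independent Bernoulli$(a)$ and Bernoulli$(p)$ arrays, and extend $M'$ to the test row.

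For a candidate test residual $z$, let $\phi_j(\cdot;z_j)$ standardize column $j$ using symmetric statistics of the entries selected by $M'$. These entries include $z_j$ if it is selected. Let $m_i(t;z)$ count the entries of row $i$ selected by $M''$ whose standardized value is at least $t$. Accept $z$ if
$$
1+\sum_{i=1}^nw(m_i(t;z))>\Lambda\qquad\text{at }t=\max_j\phi_j(z_j;z_j).
$$
At $z=E^{n+1}$, the standardized rows are exchangeable and independent of $M''$. Theorem 3 does not use non-negativity, so $E^{n+1}$ is accepted with probability at least $1-\alpha$.

To enclose the accepted set, take any bounds $m_i^-(t)\le m_i(t;z)\le m_i^+(t)$ that hold for all accepted $z$. Run step 3 of Algorithm 1 with each $w(m_i(t))$ replaced by the maximum of $w$ between these bounds, and call the result $\bar t$. Every accepted $z$ satisfies $\phi_j(z_j;z_j)\le\bar t$ for all $j$. These constraints define a rectangle when $\phi_j(z_j;z_j)$ is nondecreasing in $z_j$. We claim only validity for this enclosure.

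### 3.3 Removing Over-Coverage

Algorithm 1 can be conservative, and its count is biased when $p<1/2$. We now attain the optimal over-coverage in two steps. The first is a bounded estimate of the indicator of $N\ge1$ with prescribed bias. Its exponent is due to Polyanskiy et al. (2017); the Appendix gives an explicit construction.

**Lemma 5.** Let $b\in(0,1]$, or $b\in[0,1]$ if $p\ge1/2$. There is a function $\ell:\{0,1,\dots\}\to[-L,L]$, with $1\le L\le Cb^{-\beta}$, such that
$$
\big|\mathbb E\,\ell(\mathrm{Bin}(N,p))-\mathbf 1\{N\ge1\}\big|\le b\qquad\text{for all }N\ge0 .
$$

The function $g(t)=\mathbb E\,\ell(m_1(t))$ is therefore within $b$ of $G(t)$. Solving an empirical version of $g(t)=\alpha$ would add a further bias, because inversion is nonlinear.

The second step avoids that bias. We generate a sequence of thresholds, evaluate each on a fresh row, and record the accumulated error in a balance $x_i$. Each new threshold is chosen to reduce the balance. Whatever remains is cancelled by occasionally returning the empty set or the whole space, whose miscoverage is known.

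> **Algorithm 2: Calibration with a running balance.**
>
> **Input:** targets $0\le\Delta\le s$. Set $b=\Delta/100$, $\eta=s/100$, $\alpha'=\alpha-b$, $\kappa=\log(1/s)$, $k=\lfloor n/3\rfloor$, $k_0=\lceil20\kappa/(p\eta)\rceil$ and $\gamma=4\kappa/k$. Take $\ell$ from Lemma 5.
>
> 1. Let $\mathcal T$ contain the largest observed residual of each of the first $k_0$ rows, with $-\infty$ for an empty row.
> 2. Let $\hat g(t)=k^{-1}\sum_{i=k+1}^{2k}\ell(m_i(t))$. For $v\in[0,1]$, let $\hat Q(v)$ minimize $|\hat g(t)-v|$ over $t\in\mathcal T$.
> 3. Starting from $x_0=0$, compute
> $$t_i=\hat Q(\alpha'-2x_{i-1}),\qquad x_i=\frac{x_{i-1}+\gamma\{\ell(m_{2k+i}(t_i))-\alpha'\}}{1-\gamma}.$$
> Stop at the first index $T$ for which $|x_T|>\bar\alpha/4$ or $T=k$.
> 4. Draw $I$ independently, with $\mathbb P[I=i]=\gamma(1-\gamma)^{i-1}$ for $i\ge1$. If $I\le T$, return $\hat t=t_I$. Otherwise return $-\infty$ with probability $\alpha'-x_T$, and $+\infty$ with the remaining probability.

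**Theorem 6.** There is a constant $C=C(\alpha,p)$ with the following property. Let $0<s\le\bar\alpha/8$ and $0\le\Delta\le s$, and suppose that
$$
\sqrt n\,s\,\Delta^\beta\ge C\log(1/s).
$$
Then Algorithm 2 is well defined, informative and $(\Delta,s)$-calibrated in every dimension.

When $p\ge1/2$ we have $\beta=0$, so $\Delta=0$ is allowed. Marginal coverage is then exactly $1-\alpha$ for every $P\in\mathcal P_d$, even if a complete row is almost never observed.

## 4 Limits of Calibration

### 4.1 A Matching Lower Bound

No informative rule improves on Theorem 6 by more than logarithmic factors. This includes rules that choose all $d$ side lengths from the data.

**Theorem 7.** There are constants $c$, $C$ and $n_0$, depending only on $(\alpha,p)$, with the following property. Let $n\ge n_0$, $d\ge C\log^3n$ and $0\le\Delta\le s\le\bar\alpha/8$. If an informative $(\Delta,s)$-calibrated rule exists in dimension $d$, then
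$$
\sqrt n\,s\,\Delta^\beta\ge
\begin{cases}
c, & p\ge1/2,\\
c\,(\log n)^{-\beta-1/2}, & p<1/2.
\end{cases}
$$

The proof constructs two laws that are nearly indistinguishable after masking. Every rectangle $\{E\le W\}$ has at least as much coverage under the first law as under the second. A rule therefore cannot cancel the difference by mixing shapes. It can only react strongly to weak evidence in the data, which makes its coverage fluctuate.

**Corollary 8.** Fix $s\in(0,\bar\alpha/8]$. Let $\Delta_n^*$ be the infimum of those $\Delta\in[0,s]$ for which informative $(\Delta,s)$-calibrated rules exist in every dimension. For all sufficiently large $n$:

1. If $p\ge1/2$, then $\Delta_n^*=0$ and the infimum is attained. Exact coverage remains attainable with $s$ replaced by $C\log n/\sqrt n$.
2. If $p<1/2$, then, with constants that may also depend on $s$,
$$
c\,n^{-\frac{p}{2-4p}}(\log n)^{-1-\frac1{2\beta}}\le\Delta_n^*\le C\,n^{-\frac{p}{2-4p}} .
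$$

In particular, $\Delta_n^*=0$ if and only if $p\ge1/2$, and $\Delta_n^*=O(1/n)$ if and only if $p\ge2/5$.

*Proof.* Solve the inequalities of Theorems 6 and 7 for $\Delta$. For $p<1/2$ we have $1/(2\beta)=p/(2-4p)$, which is at least one exactly when $p\ge2/5$. ∎

At the other end of the trade-off, take $\Delta=s$. For $p<1/2$, the smallest attainable $s$ is then $n^{-p/(2-2p)}$ up to logarithms. For example, at $p=1/3$ one can have $\Delta\approx s\approx n^{-1/4}$. One can instead have $\Delta\approx n^{-1/2}$, but then $s$ cannot decay polynomially.

### 4.2 The Role of the Rectangular Shape

The maximum of a row is among its observed entries with probability at least $p$. Other norms depend on every entry, and they cannot be calibrated in the same way.

**Proposition 9.** Let $d\ge2$ and $1\le a<\infty$. Under Assumptions 1 and 2, consider any method that returns a radius $\hat t$, and let $V=\mathbb P[\|E^{n+1}\|_a>\hat t\mid\hat t]$. For every $\varepsilon>0$ there is a $P\in\mathcal P_d$ such that
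$$
\mathbb P[0<V<1]\le np^d+\varepsilon .
$$
Hence $\sup_P\mathbb E(V-\alpha)^2\ge\bar\alpha^2(1-np^d)$.

This is a statement about coverage. It does not assert that a valid ball must have a much larger radius than the oracle ball.

## 5 Discussion and Future Work

When at least half of the outcomes are observed independently at a known rate, rectangles retain exact distribution-free coverage and nearly root-$n$ stability in any dimension. This gives a statistical reason to use simultaneous intervals, in addition to the interpretability emphasized by Fan and Sesia (2025).

The main restriction is the missingness model. The reductions in Section 3.2 do not cover unknown dependence among the masks, or unknown dependence on the outcomes. The lower bound for $p<1/2$ is a worst-case statement for $d\gtrsim\log^3n$, and better performance is possible in fixed dimension.

Algorithm 2 splits the sample and randomizes, so it serves mainly to identify the optimal trade-off. Algorithm 1 is the natural candidate for applications, although we have not evaluated it numerically. It remains open to close the logarithmic gaps and to bound the conservativeness of the standardized enclosure in Section 3.2.

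## Appendix: Mathematical Proofs

### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** If $p<1/2$, then $\rho=1$ and $w(m)$ indicates that $m$ is odd. Thus $w(\mathrm{Bin}(N,p))$ is Bernoulli with mean $\{1-(1-2p)^N\}/2$, which increases with $N$.

Let $p\ge1/2$. Take i.i.d. variables $\xi_1,\xi_2,\dots$ equal to $-\rho$ with probability $p$ and to $1$ otherwise. They have mean zero, and
$$
w(\mathrm{Bin}(N,p))\overset{d}{=}\frac{1-\xi_1\cdots\xi_N}{1+\rho}.
$$
Since $\rho\le1$, the product $\xi_N\xi_{N+1}$ lies in $[-\rho,1]$, and it has mean zero. The variable $\xi_N$ has the same mean and is supported on the endpoints of this interval. Bounding a convex function $\psi$ by its chord gives $\mathbb E\psi(\xi_N\xi_{N+1})\le\mathbb E\psi(\xi_N)$. Apply this conditionally on $\xi_1,\dots,\xi_{N-1}$, with
$$
\psi(x)=\varphi\Big(\frac{1-\xi_1\cdots\xi_{N-1}x}{1+\rho}\Big). \qquad ∎
$$

**Proof of Lemma 5.** For $p\ge1/2$, take $\ell=w/p$ and $L=2$, and use (1).

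For $p<1/2$, we use a Carleman-type integral. Put
$$
\lambda=2\log(1/b),\qquad \omega_0=\frac1{2p}=1+\frac\beta2,\qquad \mathcal K(\omega)=\frac{e^{\lambda(\omega-1)}}{\omega(\omega-1)}.
$$
With vertical lines oriented upward, define
$$
\psi(m)=\frac1{2\pi i}\int_{\operatorname{Re}\omega=\omega_0}\Big(1-\frac1{p\omega}\Big)^m\mathcal K(\omega)\,d\omega .
$$
This number is real by conjugate symmetry. At $\omega=\omega_0+iy$ we have $|1-1/(p\omega)|=1$ and $|\mathcal K(\omega)|\le b^{-\beta}/(\beta^2/4+y^2)$. Therefore $|\psi(m)|\le b^{-\beta}/\beta$.

By the binomial theorem,
$$
\mathbb E\,\psi(\mathrm{Bin}(N,p))=\frac1{2\pi i}\int_{\operatorname{Re}\omega=\omega_0}\Big(1-\frac1\omega\Big)^N\mathcal K(\omega)\,d\omega .
$$
On the strip $1/2\le\operatorname{Re}\omega\le\omega_0$, we have $|1-1/\omega|\le1$ and $\mathcal K(\omega)=O(|\omega|^{-2})$ at infinity. We may therefore move the line to $\operatorname{Re}\omega=1/2$. The residue at $\omega=1$ is $\mathbf 1\{N=0\}$, and the remaining integral has modulus at most
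$$
\frac1{2\pi}\int_{\mathbb R}\frac{b\,dy}{1/4+y^2}=b .
$$
Take $\ell=1-\psi$ and $L=(1+1/\beta)b^{-\beta}$. ∎

### A.2 Proofs of Main Results

**Proof of Theorem 4.** The variables $G(R^i)$ are i.i.d. uniform on $[0,1]$. Hence
$$
\mathbb E(V-v)_+=\mathbb P\big[v<G(R^{n+1})<G(\hat t)\big]\le\mathbb P\big[G(R^{n+1})>v,\ \text{row }n+1\text{ is flagged}\big].
$$
The rows with $G(R^i)\le v$ are the $J$ rows with the largest maxima, where $J\sim\mathrm{Bin}(n+1,v)$. By exchangeability and Lemma 2, the last probability is at most
$$
\frac{\mathbb E(\Lambda-\mathrm{Bin}(J,p))_+}{p(n+1)} .
$$
Unconditionally, $\mathrm{Bin}(J,p)$ has law $\mathrm{Bin}(n+1,pv)$. This proves (2).

For (3), let $T^i_k$ be the $k$th largest observed residual in row $i$, or $-\infty$ if there is none. Then
$$
A(t)=\sum_{k=1}^d(-\rho)^{k-1}\#\{i:T^i_k\ge t\},
$$
and $\mathbb EA(t)=npG(t)$ by (1). If $G(t)\le\alpha$, then $\mathbb P[T^i_k\ge t]\le\alpha$ for every $k$.

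For the empirical distribution function $F_n$ of $n$ uniform variables, $(F_n(u)-u)/(1-u)$ is a martingale in $u$. Doob's inequality gives
$$
\mathbb E\sup_{u\le\alpha}|F_n(u)-u|\le2\sqrt{\frac{\alpha}{(1-\alpha)n}} .
$$
Apply this for each $k$ through the quantile transformation. Since $p(1-\rho)=2p-1$, the variable $Z=\sup_{t:\,G(t)\le\alpha}|A(t)/(np)-G(t)|$ satisfies
$$
\mathbb EZ\le\frac2{2p-1}\sqrt{\frac{\alpha}{(1-\alpha)n}} .
$$

Suppose $V<\alpha$. If $\hat t=+\infty$, then $\Lambda<1$ and so $\alpha<1/(np)$. Otherwise $\hat t$ is finite. Since $A$ is a left-continuous step function, $A(\hat t)>\Lambda-1$, and thus $V\ge\alpha-1/(np)-Z$. In both cases $(\alpha-V)_+\le1/(np)+Z$. Finally, $\mathbb EV\le\alpha$ implies $\mathbb E|V-\alpha|\le2\,\mathbb E(\alpha-V)_+$. ∎

**Proof of Theorem 6.** By Lemma 5 and the hypothesis, we may assume that
$$
\sqrt n\,s\ge C'L\kappa, \tag{4}
$$
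where $C'=C'(\alpha,p)$ is as large as we wish. Note that $s\le1/16$.

*Step 1: the algorithm is well defined.* By (4), we have $k_0\le k$, $\gamma\le1/4$ and $\gamma(L+1)\le\bar\alpha/8$. For $i\le T$ we have $|x_{i-1}|\le\bar\alpha/4$, so $\alpha'-2x_{i-1}\in[0,1]$. Moreover,
$$
|x_T|\le\tfrac43\big(\bar\alpha/4+\bar\alpha/8\big)=\bar\alpha/2,
$$
so $\alpha'-x_T\in[0,1]$.

*Step 2: marginal coverage.* Let $\xi_i=\ell(m_{2k+i}(t_i))-g(t_i)$. Both $t_i$ and the event $\{i\le T\}$ are determined by earlier rows. On that event, $\xi_i$ has conditional mean zero and conditional variance at most $L^2$. The recursion telescopes to
$$
(1-\gamma)^Tx_T=\sum_{i\le T}\gamma(1-\gamma)^{i-1}\{g(t_i)-\alpha'+\xi_i\}.
$$
Define $\tilde V=g(t_I)$ if $I\le T$, and $\tilde V=V$ otherwise. Then $|\tilde V-V|\le b$, and
$$
\mathbb E\tilde V-\alpha'=\mathbb E\Big[\sum_{i\le T}\gamma(1-\gamma)^{i-1}\{g(t_i)-\alpha'\}-(1-\gamma)^Tx_T\Big]=0 .
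$$
Thus $\alpha-2b\le\mathbb EV\le\alpha$, and $2b\le\Delta$.

*Step 3: accuracy of $\hat Q$.* Partition $[0,1]$ into $\lceil1/\eta\rceil$ equal intervals, whose length lies in $[\eta/2,\eta]$. For any one interval, a given row has its maximum observed and $G(R^i)$ in that interval with probability at least $p\eta/2$. So $G(\mathcal T)$ meets every interval except with probability at most
$$
\lceil1/\eta\rceil e^{-k_0p\eta/2}\le101s^9\le s^2/20 .
$$
By Hoeffding's inequality and (4), $|\hat g-g|\le\eta$ on $\mathcal T$ except with probability at most $2k_0e^{-k\eta^2/(2L^2)}\le s^2/20$.

When both events hold, each $v\in[0,1]$ has a grid point with $|\hat g(t)-v|\le\eta+b+\eta\le3\eta$. Therefore
$$
|g(\hat Q(v))-v|\le4\eta\qquad\text{for all }v\in[0,1]. \tag{5}
$$

*Step 4: fluctuation.* Condition on the first $2k$ rows and suppose (5) holds. For $i\le T$, write $g(t_i)-\alpha'=-2x_{i-1}+e_i$, where $|e_i|\le4\eta$. With $\gamma'=\gamma/(1-\gamma)$, the recursion becomes
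$$
x_i=(1-\gamma')x_{i-1}+\gamma'(e_i+\xi_i).
$$
Let $z_0=0$ and $z_i=(1-\gamma')z_{i-1}+\gamma'\xi_i$. By induction, $|x_i-z_i|\le4\eta$. The conditional expectation of $z_i^2$ is at most $(1-\gamma')z_{i-1}^2+\gamma'^2L^2$. Summing up to $T$ gives
$$
\mathbb Ez_T^2+\gamma'\,\mathbb E\sum_{i\le T}z_{i-1}^2\le\sigma^2,
\qquad\text{where }\ \sigma^2:=k\gamma'^2L^2\le\frac{64\kappa^2L^2}{k}.
$$

On $\{I\le T\}$,
$$
|V-\alpha|\le2b+4\eta+2|x_{I-1}|\le14\eta+2|z_{I-1}| .
$$
Since $\mathbb P[I=i]\le\gamma'$, it follows that $\mathbb E[(V-\alpha)^2\mathbf 1\{I\le T\}]\le392\eta^2+8\sigma^2$.

If $T<k$, then $|z_T|>\bar\alpha/4-4\eta\ge\bar\alpha/8$. Hence
$$
\mathbb P[I>T]\le(1-\gamma)^k+64\sigma^2/\bar\alpha^2\le s^4+64\sigma^2/\bar\alpha^2 .
$$
Adding the probability that (5) fails, we obtain unconditionally
$$
\mathbb E(V-\alpha)^2\le0.04s^2+s^4+72\sigma^2/\bar\alpha^2+0.1s^2 .
$$
This is at most $s^2$ by (4). The rule has a common threshold, so it is informative, as noted in Section 2.3. ∎

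**Proof of Theorem 7.** Fix an informative $(\Delta,s)$-calibrated rule with constant $K$, and let $H=K+1$.

*Step 1: a family of laws.* Let $\pi$ be a law on $\{0,1,\dots\}$ with $\pi(0)\ge1-\alpha/2$ and generating function $F_\pi$. Draw independent $U\sim\mathrm{Unif}(0,1)$ and $N\sim\pi$. Draw $N$ indices uniformly from $[d]$, with replacement, and set
$$
E_j=U+H\,\mathbf 1\{j\text{ was drawn}\}.
$$
The law $P_\pi$ of this vector belongs to $\mathcal P_d$ and has $t_{P_\pi}\le1$. The coverage of a fixed $W$ is
$$
\int_0^1\mathbf 1\Big\{u\le\min_jW_j\Big\}\,F_\pi(z_W(u))\,du,
\qquad z_W(u)=\frac{\#\{j:W_j\ge u+H\}}{d}. \tag{6}
$$

*Step 2: a two-point inequality.* Take two such laws $\pi_0,\pi_1$ with $F_{\pi_0}\ge F_{\pi_1}$ on $[0,1]$, and let $\delta=\pi_0(0)-\pi_1(0)$. For $\iota\in\{0,1\}$, write $V_\iota$ for the miscoverage of $W$ under $P_{\pi_\iota}$, and $\mathbb E_\iota$ for expectation when the calibration data come from $P_{\pi_\iota}$.

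By (6), $V_1\ge V_0$ for every $W$. If $\max_jW_j\le K$, then $z_W\equiv0$ and $V_1-V_0\ge\delta(1-V_1)$. Under $P_{\pi_1}$, this event has probability at least $1/2$. By Chebyshev's inequality, $1-V_1\ge(1-\alpha)/2$ except with probability at most $1/16$. Hence $\mathbb E_1(V_1-V_0)\ge(1-\alpha)\delta/5$. Since $\mathbb E_0V_0\ge\alpha-\Delta$ and $\mathbb E_1V_1\le\alpha$,
$$
\mathbb E_0V_0-\mathbb E_1V_0\ge(1-\alpha)\delta/5-\Delta .
$$

Suppose the masked sample can be simulated from $n$ independent draws from a law $Q_\iota$, by a procedure that does not depend on $\iota$, up to total variation error $\varepsilon\le\Delta^2$. Write $\chi^2=\chi^2(Q_1\|Q_0)$. Applying the Cauchy–Schwarz inequality to $V_0-\alpha$ in the simulated experiment gives
$$
\mathbb E_0V_0-\mathbb E_1V_0\le2\varepsilon+\sqrt{s^2+\varepsilon}\,\sqrt{(1+\chi^2)^n-1}.
$$
Using $\varepsilon\le\Delta^2$ and $\Delta\le s\le1$, we conclude that
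$$
(1-\alpha)\delta/5\le3\Delta+2s\sqrt{e^{n\chi^2}-1}. \tag{7}
$$

*Step 3: the case $p\ge1/2$.* Let $\pi_0$ and $\pi_1$ be Bernoulli with means $\alpha/4$ and $\alpha/4+\delta$, where $\delta=\alpha/(4\sqrt n)$. Take $Q_\iota=\pi_\iota$ and $\varepsilon=0$. Then $\chi^2\le1/n$, and (7) gives $(1-\alpha)\delta/5\le6s$, as required.

*Step 4: simulation when $p<1/2$.* Assume for now that $\Delta\ge n^{-1/\beta}$. Put
$$
\tau=(1+1/\beta)\log n,\qquad\vartheta=1-1/\tau,\qquad p'=p+1/\tau,\qquad q'=1-p'.
$$
Let $d\ge\tau^3$, and let $n$ be large enough that $\tau\ge2$ and $p'\le1/2$. Let $Q_\iota$ be the law of $\mathrm{Bin}(N,p')$ for $N\sim\pi_\iota$.

Given the set $O$ of observed coordinates in a row, the number of drawn indices that land in $O$ is $\mathrm{Bin}(N,|O|/d)$. These indices are independent and uniform on $O$. Together with $U$ and $O$, they determine the masked row. If $|O|\le p'd$, their number can be generated by thinning a draw from $Q_\iota$ at rate $|O|/(p'd)$. By Hoeffding's inequality, the simulation error satisfies
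$$
\varepsilon\le ne^{-2d/\tau^2}\le ne^{-2\tau}\le\Delta^2 .
$$

*Step 5: the two laws.* For $\lambda\in[0,\tau]$, define
$$
f(z)=\exp\Big(-\lambda\frac{1+\vartheta z}{1-\vartheta z}\Big),
\qquad
h(z)=\frac{(1-z)f(z)}{2\tau}=\sum_{N\ge0}h_Nz^N .
$$
Since $|f|\le1$ on $|z|<1/\vartheta$, its $N$th Taylor coefficient has modulus at most $\vartheta^N$. Thus the $h_N$ are real, $\sum_N|h_N|\le1$, and $\sum_Nh_N=h(1)=0$. Also, $h\ge0$ on $[0,1]$.

Let $\mu$ be the geometric law on $\{0,1,\dots\}$ with mean $(\tau-1)/p'$. Let $h^+$ and $h^-$ be the positive and negative parts of the sequence $(h_N)$. They have equal mass, which is at most $1/2$. Define $\pi_0$ and $\pi_1$ by completing
$$
\tfrac\alpha4(\mu+h^+)\qquad\text{and}\qquad\tfrac\alpha4(\mu+h^-)
$$
to probability laws with additional mass at zero. Then $F_{\pi_0}-F_{\pi_1}=\alpha h/4$, so Step 2 applies with $\delta=\alpha e^{-\lambda}/(8\tau)$.

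Thinning $\mu$ at rate $p'$ gives the geometric law with masses $\vartheta^m/\tau$. Thinning $(h_N)$ gives the coefficients $\nu_m$ of $u\mapsto h(q'+p'u)$. By Parseval's identity,
$$
\chi^2\le\frac{\alpha\tau}4\sum_m\nu_m^2\vartheta^{-m}\le\frac{\alpha\tau}4\sup_{|u|\le\vartheta^{-1/2}}|h(q'+p'u)|^2 .
$$
To bound the supremum, put $\zeta=q'+p'u$ and $x=1-\vartheta q'$. Then
$$
|\vartheta\zeta-(1-x)|\le p'<x\le p+2/\tau .
$$
Thus $\vartheta\zeta$ lies in the open disk with center $1-x$ and radius $x$. This disk is contained in the unit disk, so $h$ is analytic at $\zeta$, which justifies the use of Parseval's identity. On this disk,
$$
\operatorname{Re}\frac{1+z}{1-z}>\frac1x-1\ge1+\beta-\frac2{p^2\tau}.
$$
Since $\lambda\le\tau$ and $|1-\zeta|\le2$, we get $|h(\zeta)|\le Ce^{-\lambda(1+\beta)}/\tau$. Therefore
$$
\chi^2\le C\tau^{-1}e^{-2\lambda(1+\beta)}. \tag{8}
$$

*Step 6: conclusion.* Let $C_1=160/\{\alpha(1-\alpha)\}$. If $C_1\tau\Delta>1$, then $\sqrt n\,s\Delta^\beta\ge\sqrt n\,(C_1\tau)^{-1-\beta}$, and the claim holds for large $n$.

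Otherwise choose $\lambda$ so that $e^{-\lambda}=C_1\tau\Delta$. Then $0\le\lambda\le\log(1/\Delta)\le\tau$ and $(1-\alpha)\delta/5=4\Delta$. Inequality (7) becomes $\Delta\le2s\sqrt{e^{n\chi^2}-1}$. If $n\chi^2\le1$, this gives $\Delta\le3s\sqrt{n\chi^2}$. If $n\chi^2>1$, the same bound follows from $\Delta\le s$. By (8),
$$
\Delta\le Cs\sqrt n\,\tau^{-1/2}(\tau\Delta)^{1+\beta},
$$
which rearranges to the claim.

Finally, suppose $\Delta<n^{-1/\beta}$. For large $n$, the rule is then also $(n^{-1/\beta},\bar\alpha/8)$-calibrated. The bound just proved would give $n^{-1/2}\ge c(\log n)^{-\beta-1/2}$, which is false for large $n$. This case, which includes $\Delta=0$, therefore cannot occur. ∎

**Proof of Proposition 9.** Let $Z$ be uniform on the simplex $\{z\ge0:\sum_jz_j=1\}$, and let $U\sim\mathrm{Unif}(0,1)$ be independent of it. Fix an integer $B\ge2/\varepsilon$. For $l\in[B]$ and $\theta>0$, let $P_l$ be the law of the vector with coordinates
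$$
E_j=\big\{(1+\theta(l-1+U))Z_j\big\}^{1/a}.
$$
Under $P_l$, the variable $\|E\|_a^a$ is uniform on $(1+\theta(l-1),\,1+\theta l)$. Hence $0<V<1$ requires $\hat t$ to lie in an interval $I_l$, and these intervals are disjoint.

Any nonempty set of at most $d-1$ coordinates of $Z$ has a density, and dilation is continuous in $L^1$. As $\theta\to0$, every such marginal of $P_l$ therefore converges in total variation to the corresponding marginal of the law $P_0$ obtained at $\theta=0$.

Choose $\theta$ so small that, on the event that no row is complete, every event has probability within $\varepsilon/2$ under $P_l$ and $P_0$, for all $l\in[B]$. Under $P_0$, some $I_l$ contains $\hat t$ with probability at most $1/B\le\varepsilon/2$. A complete row occurs with probability at most $np^d$. Under this $P_l$, we conclude that $\mathbb P[\hat t\in I_l]\le np^d+\varepsilon$. The last assertion follows because $|V-\alpha|\ge\bar\alpha$ when $V\in\{0,1\}$. ∎
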